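# Differentially-Private Cross-Validation with Near-Optimal Stability for Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Rybar, Uhler and Fienberg showed that replacing one of $n$ training records changes the hold-out score of a convex penalized regression by at most $2\eta$, where $\eta=\gamma^2/(nc)$ for $\gamma$-Lipschitz losses and a $c$-strongly convex penalty. At the weakest regularization that objective perturbation allows, this bound does not tend to zero. We show that, for a convex validation loss, cross-validation with random fractional weights on the $m$ validation records replaces $\eta$ by $\eta/\sqrt m$, up to logarithmic factors. No smoothness is needed. We prove that no weighting does better, apart from those factors, and that weights in $\{0,1\}$ cannot improve the order $\eta$. We also give an end-to-end procedure for elastic-net logistic regression that competes with the best of $k$ fits, each $\epsilon$-differentially private, at total privacy cost $(1+o(1))\epsilon$. Black-box selection costs about $2\epsilon$.

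## 1 Introduction

### 1.1 Private parameter tuning background

The attack of Homer et al. [1] showed that summaries of a genome-wide association study (GWAS) can reveal who took part in it. Differential privacy [2] limits such disclosures. For penalized regression it can be achieved by objective perturbation [3, 4], which adds a random linear term to the objective. For logistic regression, this mechanism requires a penalty with strong convexity $c$ of order at least $\gamma^2/(n\epsilon)$.

The penalty is normally chosen from the data, so this choice must also be private. The choice is hardest when some candidates are only weakly regularized, as happens for an elastic net close to the lasso.

### 1.2 Differentially private methods for choosing the penalty

Chaudhuri and Vinterbo [5] select a penalty by adding noise to validation scores, in proportion to the effect that one record can have on them. Yu et al. [6] bounded this effect for arbitrary convex penalties. Their training term is of order $\eta=\gamma^2/(nc)$, the uniform stability of Bousquet and Elisseeff [7]. The same term appears in the recent pure-privacy rates of Lowy and Liu [8] for bilevel optimization. With $k$ candidates and a selection budget $\epsilon'$, it leads to an error of order $\eta\log k/\epsilon'$. At the smallest admissible $c$ we have $\eta\asymp\epsilon$, and this error does not decrease with the sample size.

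Liu and Talwar [9] avoid stability assumptions by treating each private fit as a black box. Their methods multiply the privacy cost of one fit by two or three, and they show that a factor of two is unavoidable in that generality. Refinements appear in [10, 11, 12]. The overhead can be reduced by scoring candidates on smaller samples [13, 14], which changes the models being compared. Lei et al. [15] select models through the low sensitivity of an optimized in-sample likelihood. Bagging gives stability on average over the deleted record [16], whereas privacy requires a bound for every record.

In Section 2, we improve the stability theorem of [6] by a factor of nearly $\sqrt m$ in its $\eta$ term, using weighted cross-validation. In Section 3, we prove nearly matching lower bounds and determine the error of private selection. In Section 4, we give an end-to-end procedure that avoids the black-box factor of two. In Section 5, we specialize the results to logistic regression.

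## 2 Stability of weighted cross-validation

A data set $D=(T,V)$ consists of training records $T=(d_1,\dots,d_n)$ and validation records $V=(v_1,\dots,v_m)$, with $m\ge2$. We write $D\sim D'$ if $D'$ arises from $D$ by replacing one record. Norms are Euclidean unless marked otherwise.

**Definition 1 (differential privacy).** A mechanism $\mathcal K$ is $\epsilon$-differentially private if $\mathbb P(\mathcal K(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal K(D')\in A)$ for all $D\sim D'$ and all measurable $A$.

Let $\Theta\subseteq\mathbb R^s$ be nonempty, closed and convex. The training loss $l(\theta;d)$ and the validation loss $h(\theta;d)$ are non-negative, convex and $\gamma$-Lipschitz on $\Theta$. A common Lipschitz constant can always be arranged by rescaling $h$. The candidate penalties $r_\lambda$, $\lambda\in\{1,\dots,k\}$, are continuous and $c$-strongly convex, and include any ridge term added for privacy.

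For noise $b\in\mathbb R^s$, constants $\varphi,\epsilon>0$ and weights $W\in[0,1]^m$, put
$$
L_\lambda(\theta;W,b)=\frac1n\sum_{d\in T}l(\theta;d)+\frac1n\sum_{i=1}^mW_i\,h(\theta;v_i)+r_\lambda(\theta)+\frac{\varphi}{\epsilon n}b^T\theta. \tag{1}
$$
Let $\theta_\lambda(W,b)$ be its minimizer over $\Theta$, and set
$$
\Phi_\lambda(W,b)=n\min_{\theta\in\Theta}L_\lambda(\theta;W,b),\qquad \eta=\frac{\gamma^2}{nc}.
$$

Write $W^{i\to u}$ for $W$ with its $i$th entry replaced by $u$. For random weights whose law does not depend on the data, the *cross-validation error* is
$$
C_\lambda(D)=\frac1m\sum_{i=1}^m\mathbb E_W\,h\big(\theta_\lambda(W^{i\to0},b);v_i\big). \tag{2}
$$
Each record is thus evaluated on a fit that does not use it. The choice $W=0$ gives the hold-out error $C^0_\lambda$, which is the score of [6] with its sign reversed. The choice $W=\mathbf 1$ gives leave-one-out cross-validation over $V$.

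**Definition 2 (stability, after [5]).** The error $C$ is $(\beta_1,\beta_2,\delta)$-stable if, for all $b$ in a set of probability at least $1-\delta$, all $\lambda$ and all data sets, replacing a training record changes $C_\lambda$ by at most $\beta_1/n$, and replacing a validation record changes it by at most $\beta_2/m$.

The noise needed for selection is proportional to the *sensitivity* $\max\{\beta_1/n,\beta_2/m\}$.

We call $H>0$ a *loss bound at $b$* if $l(\theta;d)\le H$ and $h(\theta;d)\le H$ for every record $d$ and every possible fit $\theta$. Here a possible fit is a minimizer of (1), for any data and any $\lambda$, with the training records also allowed weights in $[0,1]$. Any bound on the losses over $\Theta$ qualifies. In this notation, the argument of [6] gives the sensitivity bound $\max\{2\eta,H/m\}$ for $C^0$.

We use the following *geometric weights*. Fix $w\in(0,1]$ and an integer $J\ge2$, and let
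$$
w_j=4^{1-j}w\quad(1\le j<J),\qquad w_J=0.
$$
Draw $(p_1,\dots,p_J)$ uniformly from the probability simplex. Given $p$, draw the $W_i$ independently with $\mathbb P(W_i=w_j)=p_j$.

**Theorem 3.** *Let $H$ be a loss bound at $b$, and use geometric weights. For all $\lambda$ and all $D\sim D'$,*
$$
|C_\lambda(D)-C_\lambda(D')|\le\Delta:=\frac Hm+\frac{2JH}{mw}+(J-2)\sqrt{15J}\,\frac{\eta}{\sqrt m}+\frac{\eta\,w_{J-1}}2. \tag{3}
$$
*Moreover, $C_\lambda(D)\le C^0_\lambda(D)+\eta w$.*

*In particular, suppose that $\eta\le H$, and take $w=\min\{1,H/(\eta\sqrt m)\}$ and $J=2+\lfloor\log_4(w\sqrt m)\rfloor$. Then*
$$
\Delta\le 3J\,\frac Hm+5J^{3/2}\frac{\eta}{\sqrt m},\qquad C_\lambda\le C_\lambda^0+\frac H{\sqrt m}. \tag{4}
$$

*Proof.* See A.1. ∎

Hence, if $H$ is a loss bound whenever $\|b\|\le\xi$, and $\mathbb P(\|b\|>\xi)\le\delta/k$, then $C$ is $(n\Delta,m\Delta,\delta/k)$-stable. In (4) we have $J\le2+\log_{16}m$, and $J$ is bounded when $\eta\asymp H$. The second inequality in (4) shows that the weights cost little in predictive accuracy.

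The gain comes from the optimal value $\Phi$. Its derivative in the weight of a record is the loss at that record, so the effect of one record on (2) is a mixed second derivative of $\Phi$. The random weights allow us to bound this derivative one scale at a time.

The next proposition covers unbounded losses on $\Theta=\mathbb R^s$.

**Proposition 4.** *Suppose that every $r_\lambda$ is minimized at $0\in\Theta$ and that $l(0;d),h(0;d)\le\ell_0$ for all $d$. For $\|b\|\le\xi$, a loss bound is*
$$
H=\ell_0+\gamma\sqrt{\frac{(1+m/n)\ell_0}{c}}+\frac{\gamma\varphi\xi}{\epsilon nc}.
$$

*Proof.* Let $\theta$ be a possible fit with objective $L$. Strong convexity gives $L(0)\ge L(\theta)+\frac c2\|\theta\|^2$ and $r_\lambda(\theta)\ge r_\lambda(0)+\frac c2\|\theta\|^2$. Hence $c\|\theta\|^2\le(1+m/n)\ell_0+\frac{\varphi\xi}{\epsilon n}\|\theta\|$. It follows that $\|\theta\|\le\sqrt{(1+m/n)\ell_0/c}+\varphi\xi/(\epsilon nc)$. Both losses are at most $\ell_0+\gamma\|\theta\|$. ∎

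For $m=n$, the term $\gamma^2/c$ in the stability constants of [6] is therefore replaced, up to logarithmic factors, by $\ell_0+\gamma\sqrt{\ell_0/c}+\gamma^2/(c\sqrt n)$. The term involving $\xi$ is already present in their $\beta_2$.

*Remark.* The expectation in (2) can be replaced by one independent draw of $W$ for each $i$, at a cost of $m$ fits. For each fixed $\lambda$ and $D\sim D'$, the two estimates then differ by at most $\Delta+\eta\sqrt{8\log(2/\delta)/m}$ with probability at least $1-\delta$. Indeed, the terms of the unchanged records differ by at most $2\eta$ each (Lemma 8). By A.1, their expected contribution is at most $\Delta-H/m$ in absolute value, and Hoeffding's inequality applies. The procedure in Section 4 needs no such sampling.

## 3 Lower bounds for stability and selection

For $t>0$, define
$$
\omega(t)=\min\left\{H,\ \frac{tH}m+\min\Big\{\frac{t\eta}{\sqrt m},\sqrt{\frac{tH\eta}{m}}\Big\}\right\}.
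$$
By a *problem* we mean a choice of domain, losses and penalties as in Section 2.

**Theorem 5.** *Fix $n,m,k,\gamma,c,H$ and an integer $1\le t\le\min\{n,m\}$. There are a problem with $b=0$ and $0\le h=l\le H$, data sets $D_0,\dots,D_k$, and numbers $C^*$ and $\Gamma\ge\omega(t)/21$ with the following properties. Each $D_a$ differs from $D_0$ in at most $t$ records, and for every law of $W$ on $[0,1]^m$,*
$$
C_\lambda(D_a)=C^*-\Gamma\,\mathbf 1\{\lambda=a\}\qquad(1\le\lambda\le k,\ 0\le a\le k).
$$
*If we restrict to $W=0$, or to $t=1$ and $W\in\{0,1\}^m$, the same holds with $\Gamma=\min\{H,t\eta\}/20$.*

*Proof.* See A.2. ∎

Take $t=1$ and $\eta\le H$. Every weighting then has worst-case sensitivity of order at least $H/m+\eta/\sqrt m$, so (4) is optimal up to a factor $O(J^{3/2})$. With weights in $\{0,1\}$ the worst-case sensitivity is at least $\eta/20$. Thus the training term of [6] has the right order for its own score, and improving it requires a different score.

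The *regret* of a selection rule $\hat\lambda$ on $D$ is $\mathbb E\,C_{\hat\lambda}(D)-\min_\lambda C_\lambda(D)$, with $b$ fixed.

**Corollary 6.** *Let $k\ge4$, and suppose that $t=\log k/\epsilon'$ lies in $[2,\min\{n,m\}]$.*

1. *On some problem with loss bound $H$, for every weight law, every $\epsilon'$-differentially private rule has worst-case regret at least $\omega(t)/168$. For the hold-out error, there is a problem on which it is at least $\min\{H,t\eta\}/160$.*
2. *There are geometric weights and an $\epsilon'$-differentially private rule whose regret, on all problems with loss bound $H$ and all data, is $O(\omega(t))$ if $t\eta\ge H$, and $O(J^{3/2}\omega(t))$ otherwise. Here $J$ is as in (4), and the implied constants are absolute.*

*Proof.* See A.3. ∎

## 4 An end-to-end private procedure

We now release coefficients together with the selected penalty. The benchmark is the best of the $k$ ordinary objective perturbation fits $\theta_\lambda(0,b_\lambda)$, each with its own noise and with the full budget $\epsilon$.

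Let $h=l$ and $k\ge2$. We assume the following for every record $d$.

- **(A1)** The loss $l(\cdot;d)$ is convex and twice continuously differentiable on $\mathbb R^s$. On $\Theta$, its gradient has norm at most $\gamma$, and its Hessian has rank at most one and operator norm at most $\sigma$. Also, $\varphi\ge2\gamma$ and $c\ge\sigma/\big(n(e^{\epsilon/4}-1)\big)$.
- **(A2)** For $\theta,\theta_0\in\Theta$, both $l(\theta;d)$ and $l(\theta;d)-l(\theta_0;d)-\nabla l(\theta_0;d)^T(\theta-\theta_0)$ lie in $[0,H]$.

Assumption (A1) is the calibration used in [6] for a single $\epsilon$-differentially private fit.

**Algorithm 1: Objective perturbation with weighted validation**

1. Set $t=\log k/\epsilon'$ and $w=\min\{1,\sqrt{12tH/(m\eta)}\}$.
2. For each $\lambda$, independently draw $b_\lambda$ with density $f(b)\propto e^{-\|b\|/2}$, and compute
$$
S_\lambda=\frac{\Phi_\lambda(w\mathbf 1,b_\lambda)-\Phi_\lambda(0,b_\lambda)}{mw}. \tag{5}
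$$
3. Draw $\hat\lambda$ with probability proportional to $\exp\big(-\epsilon'mwS_\lambda/(6H)\big)$.
4. Draw $N$ uniformly from $\{0,\dots,m-1\}$. Let $W^{(N)}$ have its first $N$ entries equal to $w$ and the others equal to $0$.
5. Return $\hat\lambda$ and $\hat\theta=\theta_{\hat\lambda}(W^{(N)},b_{\hat\lambda})$.

The algorithm solves $2k+1$ convex problems, and the released fit reuses the noise with which it was scored. Expression (5) is the value-function penalty of bilevel optimization [17], which Kornowski [18] used in a private method to avoid Hessians. Here it serves as a score whose sensitivity, for given $H$ and $w$, does not involve $c$. Step 3 is the exponential mechanism [19]. Step 4 follows progressive validation and online-to-batch conversion [20, 21].

**Theorem 7.** *Under (A1) and (A2), Algorithm 1 is $(\epsilon+\epsilon')$-differentially private.*

*Suppose also that $T$ is fixed and that $v_1,\dots,v_m$ are independent with law $P$. Let $R(\theta)=\mathbb E_{v\sim P}\,l(\theta;v)$ and $R^*=\mathbb E\min_\lambda R(\theta_\lambda(0,b_\lambda))$. Then*
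$$
\mathbb E\,R(\hat\theta)\le\left(\sqrt{R^*+\mathcal E}+\sqrt{\frac{H\log k}{m}}\right)^2,\qquad
\mathcal E=\max\left\{\sqrt{\frac{12H\eta\log k}{m\epsilon'}},\ \frac{12H\log k}{m\epsilon'}\right\}.
$$

*Proof.* See A.4. ∎

### 4.1 Comparison with earlier selection methods

The stability method of [5, 6] has a selection term of order $\eta\log k/\epsilon'$. Algorithm 1 replaces it by the geometric mean of that quantity and $H\log k/(m\epsilon')$.

The random-stopping method of [9, Theorem 1.3] has privacy cost $3\epsilon$, and [10] obtains $2\epsilon$ with a logarithmically distributed number of runs. Theorem 7 gives $\epsilon+\epsilon'$, and the next section shows that $\epsilon'$ can be $o(\epsilon)$. This is consistent with the black-box lower bound, because Algorithm 1 uses the objective itself and releases a reweighted fit. The black-box methods remain more general, since they allow any learner and any score.

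## 5 Application to elastic-net logistic regression

Let $h=l=\log(1+e^{-y\,x^T\theta})$, with $y\in\{-1,1\}$ and $\|x\|\le\gamma$. Let the candidates be elastic-net penalties whose ridge parts satisfy (A1), where we may take $\sigma=\gamma^2/4$. For $\epsilon\le1$, every admissible $c$ gives
$$
\eta\le4(e^{\epsilon/4}-1)\le1.14\,\epsilon,
$$
and the smallest admissible $c$ gives $\eta\ge\epsilon$.

First take $\Theta=\mathbb R^s$, $m=n$ and $\varphi=2\gamma$. Proposition 4 applies with $\ell_0=\log2$ and gives $\eta\le H=O(1+\xi+\sqrt{n\epsilon})$. By Theorem 3, the sensitivity is
$$
O\left(\Big(\sqrt{\frac\epsilon n}+\frac{1+\xi}{n}\Big)\log^{3/2}n\right)
$$
uniformly over all admissible penalties. At the smallest admissible $c$, the bound of [6] is at least $2\epsilon$.

Next suppose that $|x^T\theta|\le M$ on $\Theta$. This holds for genotype covariates scaled to $[0,1]$ when $\Theta$ is the $\ell_1$-ball of radius $M$. Then (A2) holds with $H=\log(1+e^M)$. Indeed, its second quantity is a Kullback–Leibler divergence between two Bernoulli laws. This is at most their cross-entropy, which is at most $H$.

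With $\epsilon'=\zeta\epsilon$, Algorithm 1 is therefore $(1+\zeta)\epsilon$-differentially private, and
$$
\mathcal E\le\max\left\{\sqrt{\frac{14H\log k}{\zeta m}},\ \frac{12H\log k}{\zeta\epsilon m}\right\}.
$$
This bound involves neither $c$ nor the dimension. For fixed $\zeta$, its first term has the same order as the sampling term $\sqrt{H\log k/m}$ in Theorem 7. For fixed $M$, $k$ and $\epsilon$, any choice with $\zeta\to0$ and $\zeta m\to\infty$ gives privacy $(1+o(1))\epsilon$ and risk at most $R^*+o(1)$.

The improvement is visible at realistic sample sizes. For $H=3$, $\eta=1$ and $m=10^4$, formula (3) with $J=2$ and $w=0.05$ gives $\Delta<0.05$, compared with $2\eta=2$.

## 6 Conclusions

Random fractional weights reduce the strong-convexity term in the sensitivity of cross-validation from $\eta$ to nearly $\eta/\sqrt m$, and this is optimal up to logarithmic factors. The same use of the optimal value allows objective perturbation to be tuned with vanishing privacy overhead over its whole admissible range of penalties.

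Unlike [6], we require a convex validation loss, so the ramp loss is not covered. We also require a non-negative training loss, and the end-to-end result needs the loss to be bounded on $\Theta$. The lower bounds use piecewise linear losses in dimension up to $m+k+1$, so better rates for logistic regression in fixed dimension remain possible.

## A Proofs

### A.1 Proof of Theorem 3

We use three classical tools: the stability argument of [7] combined with the envelope theorem, the Margulis–Russo differentiation formula, and Landau's inequality. We prove the versions that we need.

**Lemma 8.** *Let $G$ be continuous and $nc$-strongly convex on $\Theta$, and let $g$ be convex and $\gamma$-Lipschitz. For $\tau\ge0$, let $\theta_\tau$ and $F(\tau)$ be the minimizer and the minimum of $G+\tau g$. Then $F'(\tau)=g(\theta_\tau)$, and for $\tau\le\tau'$,*
$$
\|\theta_\tau-\theta_{\tau'}\|\le\frac{\gamma(\tau'-\tau)}{nc},\qquad 0\le g(\theta_\tau)-g(\theta_{\tau'})\le\eta(\tau'-\tau).
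$$

*Proof.* Adding the strong convexity inequalities at the two minimizers gives
$$
nc\|\theta_\tau-\theta_{\tau'}\|^2\le(\tau'-\tau)\big(g(\theta_\tau)-g(\theta_{\tau'})\big)\le(\tau'-\tau)\gamma\|\theta_\tau-\theta_{\tau'}\|.
$$
This proves both bounds. Evaluating each objective at the other minimizer gives
$$
(\tau'-\tau)g(\theta_{\tau'})\le F(\tau')-F(\tau)\le(\tau'-\tau)g(\theta_\tau),
$$
which identifies the derivative. ∎

**Lemma 9.** *Let $W$ be geometric weights, let $f:\{w_1,\dots,w_J\}^m\to[0,M]$, and let $I\subseteq\{1,\dots,m\}$ omit at most one index. For $j<J$,*
$$
\Big|\sum_{i\in I}\mathbb E\big[f(W^{i\to w_j})-f(W^{i\to0})\big]\Big|\le JM.
$$

*Proof.* Substitute $p_J=1-p_1-\dots-p_{J-1}$. Then $F(p)=\mathbb E[f(W)\mid p]$ is a polynomial in $p_1,\dots,p_{J-1}$ with values in $[0,M]$ on the simplex. By the product rule,
$$
\frac{\partial F}{\partial p_j}=\sum_{i=1}^m\mathbb E\big[f(W^{i\to w_j})-f(W^{i\to0})\mid p\big]. \tag{6}
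$$
The density of $(p_1,\dots,p_{J-1})$ is $(J-1)!$. Integrating (6) over $p_j$ gives a difference of two values of $F$, which has absolute value at most $M$. The other $J-2$ variables range over a set of volume $1/(J-2)!$. So the expectation of (6) has absolute value at most $(J-1)M$. Omitting one index changes it by at most $M$. ∎

**Lemma 10.** *If $f:[0,\infty)\to[0,M_0]$ has an $M_2$-Lipschitz derivative, then $|f'|\le\sqrt{2M_0M_2}$.*

*Proof.* For $u>0$, Taylor's formula on $[\tau,\tau+u]$ gives $u|f'(\tau)|\le M_0+M_2u^2/2$. Divide by $u$ and minimize over $u$. ∎

*Proof of Theorem 3.* We suppress $\lambda$ and $b$, and write $h_i=h(\cdot;v_i)$. Let $I$ be the set of validation positions other than the position of the replaced record.

Let $g_W$ be the contribution of the replaced record to $nL$ under $D$. It equals $l(\cdot;d)$ for a training record $d$, and $W_ah_a$ for a validation record $v_a$. In both cases it is convex, is $\gamma$-Lipschitz, and does not depend on $W_i$ for $i\in I$.

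Replace $g_W$ by $\tau g_W$, where $\tau\in[0,\infty)$. Denote the minimizer and minimum of the resulting $nL$ by $\theta(W,\tau)$ and $\Phi(W,\tau)$. For $1\le j\le J$, define
$$
U_j(\tau)=\frac1m\sum_{i\in I}\mathbb E\int_0^1h_i\big(\theta(W^{i\to uw_j},\tau)\big)\,du.
$$

*Step 1: varying a validation weight.* Lemma 8, applied to the weight of $v_i$, gives for $j<J$ and all $\tau\ge0$
$$
0\le U_{j+1}(\tau)-U_j(\tau)\le\frac\eta2(w_j-w_{j+1}), \tag{7}
$$
$$
U_j(\tau)=\frac1{mw_j}\sum_{i\in I}\mathbb E\big[\Phi(W^{i\to w_j},\tau)-\Phi(W^{i\to0},\tau)\big]. \tag{8}
$$

*Step 2: varying the replaced record.* Lemma 8, applied to $\tau$, gives
$$
f_\tau(W):=\partial_\tau\Phi(W,\tau)=g_W(\theta(W,\tau)).
$$
For $\tau\le1$, the function $f_\tau$ takes values in $[0,H]$. For all $0\le\tau\le\tau'$, the function $f_\tau-f_{\tau'}$ takes values in $[0,\eta(\tau'-\tau)]$. Differentiate the finite sum (8) and apply Lemma 9 to these two functions. For $j<J$, we obtain
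$$
|U_j'|\le\frac{JH}{mw_j}\ \text{ on }[0,1],\qquad U_j'\ \text{ is }\ \frac{J\eta}{mw_j}\text{-Lipschitz on }[0,\infty). \tag{9}
$$

*Step 3: comparing consecutive scales.* Let $j\le J-2$, so that $w_{j+1}=w_j/4$. By (7) and (9), Lemma 10 applies to $U_{j+1}-U_j$ with
$$
M_0=\frac{3\eta w_j}8,\qquad M_2=\frac{5J\eta}{mw_j}.
$$
The factors $w_j$ cancel, and $|U_{j+1}'-U_j'|\le\frac12\sqrt{15J}\,\eta/\sqrt m$. Summing over $j$ and using (9) for $U_1'$ gives
$$
|U_{J-1}(1)-U_{J-1}(0)|\le\frac{JH}{mw}+\frac{J-2}2\sqrt{15J}\,\frac\eta{\sqrt m}. \tag{10}
$$

*Step 4: comparing the data sets.* Inequality (10) also holds for $D'$, and $U_{J-1}(0)$ is the same for both data sets. So their values of $U_{J-1}(1)$ differ by at most twice the right side of (10).

By (7), $U_J(1)-U_{J-1}(1)$ lies in $[0,\eta w_{J-1}/2]$ for both data sets. Their values of $U_J(1)$ therefore differ by at most $\Delta-H/m$. Finally, $C-U_J(1)$ lies in $[0,H/m]$ for both, because it consists of at most one term of (2). This proves (3).

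*Step 5: comparison with the hold-out error.* Set $\tau=1$ and drop it from the notation. Adding the optimality inequalities for $\theta(W)$ and $\theta(0)$ gives $\sum_iW_ih_i(\theta(W))\le\sum_iW_ih_i(\theta(0))$. Lemma 8 gives $h_i(\theta(W^{i\to0}))\le h_i(\theta(W))+\eta w$. Hence
$$
\sum_iW_i\,h_i(\theta(W^{i\to0}))\le\sum_iW_i\big(h_i(\theta(0))+\eta w\big).
$$
Given $p$, the weight $W_i$ is independent of $W^{i\to0}$. Its conditional mean does not depend on $i$ and is almost surely positive. Take conditional expectations, divide by this mean, and average over $p$. This gives $C\le C^0+\eta w$.

*Step 6: the choice of parameters.* For the stated $w$ and $J$,
$$
w_{J-1}<\frac4{\sqrt m},\qquad \frac H{mw}=\max\Big\{\frac Hm,\frac\eta{\sqrt m}\Big\},\qquad \eta w\le\frac H{\sqrt m}.
$$
Thus $\Delta\le(2J+1)H/m+\big(2J+2+(J-2)\sqrt{15J}\big)\eta/\sqrt m$. Since $\sqrt{15}<4$ and $2J+2\le J^{3/2}+8\sqrt J$, we obtain (4). ∎

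### A.2 Proof of Theorem 5

We construct two problems and use the one with the larger gap.

*First problem.* Measure $\theta$ in units of $\gamma/(\sqrt5\,nc)$, and measure the losses and $nr_\lambda$ in units of $\eta/5$. In these units the losses must be $\sqrt5$-Lipschitz with values in $[0,5H/\eta]$, and $nr_\lambda$ must be $1$-strongly convex. Put
$$
X=\tfrac14\min\{t,H/\eta\},\qquad \rho=\min\big\{1,\sqrt{t/(2mX)}\big\}.
$$
The parameter is
$$
\theta=(x,y_1,\dots,y_k,z_1,\dots,z_m)\in[0,X]^{k+1}\times[0,\rho X]^m.
$$
There is a null record with loss $0$, a record $e_a$ with loss $X-y_a$ for each $1\le a\le k$, and a record $v_i$ for each $1\le i\le m$ with loss
$$
h_i(x,z_i)=\big(\rho(X-x)-z_i\big)_++\rho X-z_i.
$$
These losses are convex and $\sqrt5$-Lipschitz, with values in $[0,2X]$. The penalties are
$$
nr_\lambda(\theta)=\tfrac12\|\theta\|^2+\tfrac t2|x|+t|x-y_\lambda|.
$$
Every data set has $V=(v_1,\dots,v_m)$. All training records of $D_0$ are null. In $D_a$, $t$ of them are replaced by $e_a$.

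Fix any weights $W$. Minimizing over the $z_i$ leaves the function
$$
\psi(x)=\sum_i\min_{0\le z_i\le\rho X}\big[W_ih_i(x,z_i)+z_i^2/2\big].
$$
Its $i$th summand is non-increasing and $\rho W_i$-Lipschitz. If $W_i\ge\rho X$, the minimum is attained at $z_i=\rho X$, and the summand is constant. Hence $\psi$ is non-increasing, with Lipschitz constant at most $m\rho^2X\le t/2$.

For candidate $\lambda$ on $D_a$ with $a\ne\lambda$, the pair $(x,y_\lambda)$ minimizes
$$
\psi(x)+\tfrac t2x+t|x-y_\lambda|+\tfrac12(x^2+y_\lambda^2).
$$
Since $\psi(x)+tx/2$ is non-decreasing, the minimizer is $(0,0)$.

For $a=\lambda$, the objective has the additional term $t(X-y_\lambda)$. Using $t|x-y_\lambda|\ge\frac{3t}4(y_\lambda-x)$, we bound it below by
$$
\psi(x)+\big(\tfrac12x^2-\tfrac t4x\big)+\big(\tfrac12y_\lambda^2-\tfrac t4y_\lambda\big)+tX.
$$
Since $X\le t/4$, this lower bound is minimized at $(X,X)$, where it equals the objective. So $x=X$.

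When $W_i=0$, the fit has $z_i=0$, and the loss at $v_i$ is $2\rho X-\rho x$. The errors therefore have the required form. In the original units the gap is
$$
\Gamma_1=\frac{\eta\rho X}5=\frac\eta5\min\Big\{X,\sqrt{\frac{tX}{2m}}\Big\}\ge\frac1{20}\min\Big\{H,\frac{t\eta}{\sqrt m},\sqrt{\frac{tH\eta}m}\Big\}.
$$

If no weight lies in $(0,X)$, we may instead take $\rho=1$, because $\psi$ is then constant. The gap becomes $\min\{H,t\eta\}/20$. This proves the last assertion of the theorem.

*Second problem.* In the original units, let $\Theta=[0,H/\gamma]^k$. The null record now has constant loss $H$, and $e_a$ has loss $H-\gamma\theta_a$. Let $\theta^\lambda$ be $H/\gamma$ times the $\lambda$th unit vector, and put
$$
r_\lambda(\theta)=\frac{m\gamma}n\|\theta-\theta^\lambda\|+\frac c2\|\theta-\theta^\lambda\|^2.
$$
All records of $D_0$ are null. In $D_a$, $t$ validation records are replaced by $e_a$. The loss part of (1) is $(m\gamma/n)$-Lipschitz, so the fit is $\theta^\lambda$ for all weights. The errors have the required form with $\Gamma_2=tH/m$.

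Finally, $\omega(t)\le20\Gamma_1+\Gamma_2\le21\max\{\Gamma_1,\Gamma_2\}$. ∎

### A.3 Proof of Corollary 6

Part 1 is a packing argument in the style of [22]. Apply Theorem 5 with the integer $t'=\lfloor t/2\rfloor\ge t/4$. Some candidate $a$ is selected on $D_0$ with probability at most $1/k$. By privacy, it is selected on $D_a$ with probability at most $e^{t'\epsilon'}/k\le k^{-1/2}\le1/2$. The regret on $D_a$ is therefore at least $\Gamma/2$. Both claims follow, since $\omega(t')\ge\omega(t)/4$ and $\min\{H,t'\eta\}\ge\min\{H,t\eta\}/4$.

For part 2, we use two standard facts about the exponential mechanism [19]. Let $\pi_\lambda\propto e^{-\beta S_\lambda}$. If every score changes by at most $\Delta$, then each $\pi_\lambda$ changes by a factor of at most $e^{2\beta\Delta}$. Also, since the entropy of $\pi$ is at most $\log k$,
$$
\sum_\lambda\pi_\lambda S_\lambda\le\min_\lambda S_\lambda+\frac{\log k}\beta. \tag{11}
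$$

If $t\eta<H$, apply this mechanism to $C_\lambda$, with the weights of (4) and $\beta=\epsilon'/(2\Delta)$. The regret is at most $2t\Delta=O\big(J^{3/2}(tH/m+t\eta/\sqrt m)\big)$.

If $t\eta\ge H$, take $J=2$ and use the score (5), with the fixed $b$. Integrating (6) over $p_1\in[0,1]$, with $f=\Phi_\lambda$, gives
$$
S_\lambda=\frac1{mw}\sum_{i=1}^m\mathbb E\big[\Phi_\lambda(W^{i\to w},b)-\Phi_\lambda(W^{i\to0},b)\big].
$$
Lemma 8 then gives $0\le C_\lambda-S_\lambda\le\eta w/2$.

Replacing a record changes each optimal value in (5) by at most $H$, as is seen by evaluating each objective at the other's minimizer. So $S_\lambda$ has sensitivity at most $2H/(mw)$, and the regret is at most $4tH/(mw)+\eta w/2$. For $w=\min\{1,\sqrt{8tH/(m\eta)}\}$, this is at most $\max\{8tH/m,\sqrt{8tH\eta/m}\}$.

In both cases the regret is also at most $H$. ∎

### A.4 Proof of Theorem 7

*Privacy.* We extend the change of variables of [3] so that it also controls the selection step. Let $D'$ arise from $D$ by replacing $d$ with $d'$. Condition on $N$, fix a candidate $\lambda$, and condition on the noise of all other candidates.

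Let $a$ be the weight of the replaced record in the final fit. Thus $a=1$ for a training record, and $a\in\{0,w\}$ for a validation record. Write $\theta_D(b)=\theta_\lambda(W^{(N)},b)$ for the fit on $D$, and define
$$
\Psi(b)=b+\frac{\epsilon a}\varphi\big[\nabla l(\theta_D(b);d)-\nabla l(\theta_D(b);d')\big].
$$

Fix $b$ and put $\theta_0=\theta_D(b)$. Write $l_d=l(\cdot;d)$, and let $B_d$ be $l_d$ minus its affine tangent at $\theta_0$. Define $l_{d'}$ and $B_{d'}$ likewise. Consider any objective $nL_\lambda$ in which the replaced record has weight $a'$. Passing from $(D,b)$ to $(D',\Psi(b))$ adds to it the function
$$
(a'-a)(l_{d'}-l_d)+a(B_{d'}-B_d)+K, \tag{12}
$$
where the constant $K$ does not depend on $\theta$ or $a'$.

For the final fit we have $a'=a$, so (12) has zero gradient at $\theta_0$. The two strongly convex objectives then have the same directional derivatives at $\theta_0$, and hence
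$$
\theta_{D'}(\Psi(b))=\theta_D(b).
$$
It follows that $\Psi$ is a bijection. Its inverse is the same construction with $D$ and $D'$ exchanged.

By strong convexity, $\theta_D$ is $\varphi/(\epsilon nc)$-Lipschitz in $b$. Hence $\Psi$ is Lipschitz, and almost everywhere
$$
\nabla\Psi-\mathrm{Id}=\frac{\epsilon a}\varphi\big(\nabla^2l_d-\nabla^2l_{d'}\big)\nabla\theta_D.
$$
Both Hessians lie between $0$ and $\sigma\,\mathrm{Id}$ and have rank at most one. So the right side has rank at most two and norm at most $\sigma/(nc)$. Also, $\|\Psi(b)-b\|\le2\gamma\epsilon/\varphi\le\epsilon$. By (A1),
$$
|\det\nabla\Psi|\le\Big(1+\frac\sigma{nc}\Big)^2\le e^{\epsilon/2},\qquad f(\Psi(b))\le e^{\epsilon/2}f(b). \tag{13}
$$

We next compare the scores. By (A2), the function (12) differs from $K$ by at most $(|a'-a|+a)H$ on $\Theta$, and $K$ cancels in (5).

- For a training record, $a'=a=1$ in both objectives of (5). The numerator changes by at most $2H$.
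- For a validation record, $a'$ equals $w$ in one objective and $0$ in the other. The numerator changes by at most $(w+2a)H\le3H$.
- For every other candidate the noise is unchanged, and the numerator changes by at most $2H$.

So every score changes by at most $3H/(mw)$. If $\pi_D(b)$ denotes the probability of selecting $\lambda$, then $\pi_{D'}(\Psi(b))\le e^{\epsilon'}\pi_D(b)$.

The area formula [23, Section 3.3] states that $\int F=\int(F\circ\Psi)\,|\det\nabla\Psi|$ for a Lipschitz bijection $\Psi$ of $\mathbb R^s$ and measurable $F\ge0$. Together with (13), it gives, for every measurable $A\subseteq\Theta$,
$$
\begin{aligned}
\mathbb P_{D'}(\hat\lambda=\lambda,\ \hat\theta\in A)
&=\int\pi_{D'}(\Psi(b))\,\mathbf 1\{\theta_D(b)\in A\}\,f(\Psi(b))\,|\det\nabla\Psi(b)|\,db\\
&\le e^{\epsilon+\epsilon'}\,\mathbb P_D(\hat\lambda=\lambda,\ \hat\theta\in A).
\end{aligned}
$$
Averaging over the conditioned variables and summing over $\lambda$ proves privacy.

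*Risk.* Evaluating the objective with weights $w\mathbf 1$ at $\theta_\lambda(0,b_\lambda)$ shows that $S_\lambda$ is at most the hold-out error of that fit. The candidate minimizing $R(\theta_\lambda(0,b_\lambda))$ does not depend on $V$. Hence $\mathbb E\min_\lambda S_\lambda\le R^*$, and (11) gives
$$
\mathbb E\,S_{\hat\lambda}\le R^*+\frac{6tH}{mw}.
$$

For $1\le i\le m$, put
$$
Y_{\lambda,i}=l\big(\theta_\lambda(W^{(i-1)},b_\lambda);v_i\big),\qquad \mu_{\lambda,i}=R\big(\theta_\lambda(W^{(i-1)},b_\lambda)\big),
$$
and let bars denote averages over $i$. By Lemma 8,
$$
\Phi_\lambda(W^{(i)},b_\lambda)-\Phi_\lambda(W^{(i-1)},b_\lambda)\ge wY_{\lambda,i}-\eta w^2/2.
$$
Summing over $i$ gives $\bar Y_\lambda\le S_\lambda+\eta w/2$. By the choice of $w$,
$$
\mathbb E\,\bar Y_{\hat\lambda}\le R^*+\frac{6tH}{mw}+\frac{\eta w}2\le R^*+\mathcal E. \tag{14}
$$

Given the noise and $v_1,\dots,v_{i-1}$, the variable $Y_{\lambda,i}\in[0,H]$ has mean $\mu_{\lambda,i}$. Let $u>0$. By convexity, the conditional expectation of $e^{-uY_{\lambda,i}/H}$ is at most
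$$
1-(1-e^{-u})\frac{\mu_{\lambda,i}}H\le\exp\Big(-\frac u{1+u}\,\frac{\mu_{\lambda,i}}H\Big).
$$
Iterating over $i$ gives $\mathbb E\,e^{Z_\lambda}\le1$, where $Z_\lambda=\frac mH\big(\frac u{1+u}\bar\mu_\lambda-u\bar Y_\lambda\big)$. By Jensen's inequality, $\mathbb E\,Z_{\hat\lambda}\le\log\sum_\lambda\mathbb E\,e^{Z_\lambda}\le\log k$.

Since $N$ is uniform and independent of everything else, $\mathbb E\,R(\hat\theta)=\mathbb E\,\bar\mu_{\hat\lambda}$. Combining this with (14), we obtain
$$
\mathbb E\,R(\hat\theta)\le(1+u)(R^*+\mathcal E)+\Big(1+\frac1u\Big)\frac{H\log k}m.
$$
Minimizing over $u>0$ completes the proof. ∎
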